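# From Certified to Sharp: Optimal Radii for Wasserstein Audits of Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein fairness audit reports the largest group disparity over a $q$-Wasserstein ball around the sample. Ehyaei, Farnadi and Samadi (2025) state that a radius of order $N^{-1/4}$ makes this value an upper bound on the population disparity, and they leave a better rate open. We determine the optimal radius. For arbitrary classifiers, we give an exact formula for the smallest enlargement of the transport budget that certifies all population shifts at once. For every family and every law with bounded distances to the decision boundary, we bound its two-sided version above and below by the same Rademacher average. With $K$ parameters, the resulting radius is of order $(K/N)^{1/(2q)}$, with no density condition, critical radius or minimum sample size. It drops to $(K/N)^{(q+1)/(2q)}$ when the data have positive density at the boundary. Both rates belong to a scale indexed by a margin exponent, and we prove that the whole scale is minimax optimal among all audits. The lower bound also shows that the rate $N^{-1/4}$ cannot hold in general for $q>2$.

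## 1 Introduction

A fairness metric computed on one sample can differ substantially from its value at deployment. Sampling noise is one cause, and drift of the population is another. Distributionally robust optimization (DRO) treats both by reporting the worst disparity among all laws near the empirical one. The report is only as good as its radius. A small ball gives false certificates, and a large ball rejects fair models.

Let $\mathbb P^N$ be the empirical law of $N$ independent draws from $\mathbb P$. Let $\mathcal F(\mathbb Q,\theta)$ be the signed disparity of a classifier $h_\theta$ under a law $\mathbb Q$, and let $\mathcal B_\delta(\nu)$ be the $q$-Wasserstein ball of radius $\delta$ around $\nu$. Write
$$U_\nu(\delta,\theta):=\sup_{\mathbb Q\in\mathcal B_\delta(\nu)}\mathcal F(\mathbb Q,\theta).$$
An auditor who expects a shift of size $\delta$ needs a radius $\delta'$ such that, with probability at least $1-\sigma$,
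$$U_{\mathbb P}(\delta,\theta)\le U_{\mathbb P^N}(\delta',\theta)\qquad\text{for all }\theta\in\Theta. \tag{1}$$

Ehyaei, Farnadi and Samadi [7] introduced this audit under the name $\varepsilon$-Wasserstein distributional fairness ($\varepsilon$-WDF). Their main guarantee, Theorem 4, is (1) for $\delta=0$ and $\delta'\asymp N^{-1/4}$. It requires smooth scores, a bounded density near the boundary, a positive critical radius $\rho_0$ and a large enough sample. Its constants involve a dual bound that is only shown to exist.

We find how small $\delta'$ can be. With $e_N=\sqrt{(K+\log(1/\sigma))/N}$, the answer is
$$\delta'^{\,\gamma}-\delta^\gamma\asymp e_N,\qquad \frac1\gamma=\frac1q+\frac1\alpha .$$
Here the mass at distance about $s$ from the boundary is at least of order $s^\alpha$, and $\alpha=\infty$ means that no such condition is imposed. Our contributions are as follows.

- **Exact calibration.** We give a necessary and sufficient condition for an enlarged budget to certify every shift radius (Thm. 1).
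- **Finite-sample certification.** We prove (1) and the reverse comparison for all $\delta\ge0$ at once, with explicit constants. A converse holds for every family and law to which the bound applies (Thm. 2). Norm bounds can replace the parameter count (Cor. 1, Prop. 2).
- **Fast rates.** Under a margin condition we obtain the exponent $\gamma$, with no remainder term and no logarithm of $N$ (Thm. 3).
- **Optimality.** No audit improves the joint dependence on $N$, $K$, $\sigma$ and $\delta$ (Thm. 4).

All proofs are in Appendix B.

### 1.1 Related Work

A ball that contains $\mathbb P$ needs a radius of order $N^{-1/d}$ in high dimension $d$ [8]. Smaller radii suffice for regular losses [9] and for affine decision rules [16]. Azizian, Iutzeler and Malick [1] and Le and Malick [12] obtain bounds without remainder terms for continuous losses, and [7] applies [12] to a smoothed indicator. The idea of absorbing the deviation of the dual objective into the radius comes from [1, 12], and it gives the sufficiency half of Theorem 1. Those papers rely on a lower bound for the dual multiplier, which we do not need. Birrell and Shen [2] prove additive bounds for Lipschitz losses under general transport costs.

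For indicator losses, the worst case depends only on distances to the boundary [3, 10]. The work closest to our fast rate is by Yang and Gao [18]. They expand the robust 0-1 loss in the radius and conclude that radii below $N^{-1/2}$ often suffice, with bounds that [12] classifies as approximate. The exponent at $\alpha=1$ comes from that expansion, whose fairness version is [7, Thm. 6]. Yam and Lau [17] derive the population growth law for general margin exponents under quadratic cost. Si et al. [13] find the asymptotic scale $N^{-1}$ when testing one classifier with $q=1$. Calafiore [5] certifies the decision of a scenario program for all $W_1$ shifts at once, using a confidence band. Our additions are the exact characterization with its converse, remainder-free guarantees for all shift radii with estimated group proportions, and the matching lower bounds.

## 2 Background and Foundations

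**Data Model.** Observations are $z=(x,a,y)\in\mathcal Z=\mathcal X\times\mathcal A\times\mathcal Y$, where $(\mathcal X,d)$ is a complete separable metric space and $\mathcal A\times\mathcal Y$ is finite. Fix $q\in[1,\infty)$. As in [7], the cost $c(z,z')$ is $d(x,x')$ if $(a,y)=(a',y')$ and is infinite otherwise. The quantity $W_q^q(\nu,\mathbb Q)$ is the infimum of $\mathbb E[c^q]$ over couplings, and $\mathcal B_\delta(\nu)=\{\mathbb Q:W_q(\nu,\mathbb Q)\le\delta\}$.

Classifiers $h_\theta:\mathcal X\to\{0,1\}$ are Borel and nonconstant. Constant classifiers have zero disparity under every law, so nothing is lost by excluding them. Put $\mathcal X_\theta^+=\{h_\theta=1\}$, $\mathcal X^-_\theta=\{h_\theta=0\}$ and $d^\pm_\theta(x)=\operatorname{dist}(x,\mathcal X^\pm_\theta)$. Suprema over $\Theta$ are assumed measurable.

**Fairness Notions.** Fix disjoint sets $S_0,S_1\subset\mathcal A\times\mathcal Y$, also viewed as subsets of $\mathcal Z$. For a law $\nu$ that charges both, put $\nu_i=\nu(\cdot\mid S_i)$ and
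$$\mathcal F(\nu,\theta)=\nu_0(h_\theta=1)-\nu_1(h_\theta=1).$$
Demographic parity, equal opportunity and equalized odds each consist of finitely many constraints on such differences. Let $p_i=\mathbb P(S_i)>0$, $\hat p_i=\mathbb P^N(S_i)$ and $p_{\min}=\min(p_0,p_1)$. If a group is absent from the sample, the audit is not run and its guarantees are regarded as vacuous.

**Strong Duality.** Define the *flip distance* $\tau_\theta(z)$ to be $d^+_\theta(x)$ on $S_0$, $d^-_\theta(x)$ on $S_1$, and zero elsewhere. For $t>0$, with the convention $t/0=\infty$, set
$$\Phi_\nu(t,\theta):=\sum_{i=0,1}\mathbb E_\nu\Big[\mathbf 1_{S_i}\min\Big(\tau_\theta^q,\frac t{\nu(S_i)}\Big)\Big]. \tag{2}$$

**Proposition 1 (Conjugate Pair).** *If $\nu$ charges both groups, then*
$$\Phi_\nu(t,\theta)=\inf_{\delta\ge0}\big\{\delta^q+t\,(1-U_\nu(\delta,\theta))\big\}\qquad(t>0), \tag{3}$$
$$1-U_\nu(\delta,\theta)=\sup_{t>0}\frac{\Phi_\nu(t,\theta)-\delta^q}{t}\qquad(\delta>0). \tag{4}$$

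This is known duality [3, 7], written in the Legendre form of Zhang, Yang and Gao [19]. We include a proof because our classifiers are only Borel.

## 3 Exact Calibration of the Ambiguity Radius

A useful audit should be safe without being too conservative. We name these two requirements.

**Definition 1 (Valid and Calibrated Radii).** For a given sample, $\delta'$ is *valid for* $\delta$ if (1) holds. It is *calibrated for* $\delta$ if, in addition, $U_{\mathbb P^N}(\delta,\theta)\le U_{\mathbb P}(\delta',\theta)$ for all $\theta$.

The second inequality is the excess-fairness property of [7, Prop. 5].

**Theorem 1 (Exact Budget Inflation).** *Let the sample contain both groups, and let $r>0$. The radius $(\delta^q+r)^{1/q}$ is valid for every $\delta\ge0$ if and only if*
$$r\ge\sup_{\theta,\,t>0}\big(\Phi_{\mathbb P^N}(t,\theta)-\Phi_{\mathbb P}(t,\theta)\big).$$
*It is calibrated for every $\delta\ge0$ if and only if*
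$$r\ge\Delta_N:=\sup_{\theta,\,t>0}\big|\Phi_{\mathbb P^N}(t,\theta)-\Phi_{\mathbb P}(t,\theta)\big|.$$

Theorem 1 needs no regularity. To derive rates we use the following conditions, and each result says which ones it needs.

**Assumption.**

- **(A1) Bounded Distances:** $\tau_\theta\le D$ on the support of $\mathbb P$, for all $\theta$.
- **(A2) Lipschitz Family:** $\Theta$ lies in a ball of radius $R$ for some norm on $\mathbb R^K$, and $|d^\pm_\theta-d^\pm_{\theta'}|\le\Lambda\|\theta-\theta'\|$.
- **(A3) Bounded Density:** $\mathbb P_i(d^+_\theta+d^-_\theta\le s)\le Bs$ for all $s>0$, all $\theta$ and $i=0,1$.
- **(A4) Margin Exponent:** there are $\alpha\in[1,\infty)$ and $m,s_0>0$ such that, for all $\theta$ and $0<s\le s_0$,
$$\sum_{i=0,1}\mathbb P_i\big(s/2<p_i^{1/q}\tau_\theta\le s\big)\ge m s^\alpha .$$

The proof of [7, Thm. 4] uses all of (A1)–(A3). It works on a compact feature space, derives (A2) from its gradient conditions (see Proposition 3 below), and assumes (A3). Condition (A4) with $\alpha=1$ holds when the flip distance in one group has a density bounded below near zero, uniformly in $\theta$. This is the zero-margin regime of [7, §5].

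**Remark 1.** Exchanging $S_0$ and $S_1$ turns $\mathcal F$ into $-\mathcal F$. For $J$ fairness constraints, apply the results below to the $2J$ ordered pairs at level $\sigma/(2J)$ and take the largest radius $\delta'$. A classifier that is $\varepsilon$-WDF on the sample at radius $\delta'$ then has all its disparities bounded by $\varepsilon$ in absolute value, under every $\mathbb Q\in\mathcal B_\delta(\mathbb P)$.

## 4 Finite-Sample Certification under Distribution Shift

For a family $u=(u_\theta)$ of functions and independent uniform signs $\xi_j$, let
$$\mathfrak R_N(u):=\mathbb E\sup_\theta\frac1N\sum_{j=1}^N\xi_j\,u_\theta(z_j).$$
The quantity $\Delta_N$ involves every radius and the random group proportions. Nevertheless, one such average determines its size.

**Theorem 2 (Finite-Sample Guarantee and Its Converse).** *Assume (A1). Let $N\ge1$ and $\sigma\in(0,1)$.*

*(a) With probability at least $1-\sigma$,*
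$$\Delta_N\le r_N:=2\,\mathfrak R_N(\tau^q)+6D^q\sqrt{\frac{\log(2/\sigma)}N}.$$
*On this event, for all $\theta\in\Theta$ and all $\delta\ge0$,*
$$U_{\mathbb P}(\delta,\theta)\le U_{\mathbb P^N}\big((\delta^q+r_N)^{1/q},\theta\big)\le U_{\mathbb P}\big((\delta^q+2r_N)^{1/q},\theta\big).$$

*(b) With probability at least $1-\sigma$,*
$$\Delta_N\ge\tfrac12\,\mathfrak R_N(\tau^q)-2D^q\sqrt{\frac{\log(2/\sigma)}N}.$$

By Theorem 1, $r_N$ is therefore the smallest calibrated inflation for the given family and law, up to a factor of four and an additive term of order $N^{-1/2}$. Unlike the constants in [7], it does not grow as a group becomes rare.

**Corollary 1 (Explicit Radii).** *Assume (A1), and let $C$ denote an absolute constant.*

*(a) For a single Borel classifier, $\mathfrak R_N(\tau^q)=0$.*

*(b) Under (A2),*
$$r_N\le CD^q\sqrt{\frac{K\log(2+q\Lambda R/D)+\log(2/\sigma)}N}.$$

*(c) Let $\mathcal X$ be a separable Hilbert space with $\|X\|\le D/2$ almost surely. For the classifiers $\mathbf 1\{\langle w,x\rangle+w_0\ge0\}$ with $\|w\|=1$ and $|w_0|\le D/2$, we have $\mathfrak R_N(\tau^q)\le qD^q/\sqrt N$.*

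At $\delta=0$, part (b) gives a radius of order $(K/N)^{1/(2q)}$. The parameter count can also be removed for nonlinear scores, in the spirit of margin bounds [11].

**Proposition 2 (Certification from Score Complexity).** *Assume (A1). Let $h_\theta=\mathbf 1\{g_\theta\ge0\}$, where each $g_\theta$ is bounded on the support of $\mathbb P$ and $\tau_\theta(z)\le\kappa|g_\theta(x)|$ there. With probability at least $1-\sigma$, the radius given by*
$$\delta'^{\,q}=2q\kappa D^{q-1}\,\mathfrak R_N(g)+6D^q\sqrt{\log(2/\sigma)/N}$$
*is valid for $\delta=0$.*

A gradient lower bound supplies $\kappa$ (Proposition 3). Any norm-based bound on $\mathfrak R_N(g)$, for kernel machines or neural networks, then gives a certificate.

## 5 Fast Rates under Margin Conditions

Mass near the boundary is cheap to flip. When there is enough of it, a much smaller radius covers the sampling error.

**Theorem 3 (Margin-Dependent Guarantee).** *Assume (A2) and (A3). For a sufficiently large absolute constant $C$, put*
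$$\zeta_N:=C\sqrt{\frac{K\log(2+qB\Lambda R)+\log(2/\sigma)}{Np_{\min}}}.$$
*With probability at least $1-\sigma$,*
$$|U_{\mathbb P^N}(\delta,\theta)-U_{\mathbb P}(\delta,\theta)|\le\zeta_N\qquad\text{for all }\theta\text{ and all }\delta>0. \tag{5}$$
*Suppose that (A4) also holds, and put*
$$\gamma=\frac{q\alpha}{q+\alpha},\qquad A=\Big(\frac{2^q}m\Big)^{\frac q{q+\alpha}},\qquad \delta_0=\tfrac12\big(ms_0^{q+\alpha}\big)^{1/q}.$$
*On the same event, $\delta'=(\delta^\gamma+A\zeta_N)^{1/\gamma}$ is calibrated for every $\delta\ge0$ such that $\delta'\le\delta_0$.*

The features may be unbounded here. For $\alpha=1$ and $\delta=0$, the radius is of order $(K/N)^{(q+1)/(2q)}$. This is $K/N$ for $q=1$ and $(K/N)^{3/4}$ for $q=2$. It confirms the expectation in [7, §7] that margin conditions improve the finite-sample rate.

## 6 Optimality of the Radius

We now show that Corollary 1(b) and Theorem 3 cannot be improved, even by audits that do not use an empirical ball.

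**Theorem 4 (Minimax Lower Bounds).** *Fix $q\in[1,\infty)$ and $\alpha\in[1,\infty]$, and let $\gamma=(1/q+1/\alpha)^{-1}$. There are a constant $c_*=c_*(q,\alpha)>0$ and an absolute constant $C_0$ with the following property.*

*For every $K\ge2$ there are a $K$-parameter family of classifiers with smooth scores on $\mathbb R^2$ and a set $\mathcal P$ of compactly supported laws with $p_0=p_1=\frac12$. They satisfy (A1)–(A3) with $D=3$, $R=2$ and $\Lambda=B=1$. If $\alpha<\infty$, they also satisfy (A4) with $m=\frac14$ and $s_0=\frac12$. Let*
$$0<\sigma<\tfrac1{16},\qquad e_N=\sqrt{\frac{K+\log(1/\sigma)}N}\le1,\qquad 0\le\delta\le c_*,\qquad \delta'=(\delta^\gamma+c_*e_N)^{1/\gamma}.$$

*(a) For every rule that maps a sample to numbers $(\widehat U(\theta))_{\theta\in\Theta}$, there is $\mathbb P\in\mathcal P$ under which the statement*
$$U_{\mathbb P}(\delta,\theta)\le\widehat U(\theta)\le U_{\mathbb P}(\delta',\theta)\quad\text{for all }\theta$$
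*fails with probability greater than $\sigma$.*

*(b) If $K+\log(1/\sigma)\ge C_0$, there is $\mathbb P\in\mathcal P$ under which the one-sided inequality (1) fails with probability greater than $\sigma$.*

*(c) For $K=2$ there are a fixed $\mathbb P\in\mathcal P$ and a fixed $\theta$ such that, for every positive sequence $\delta_N=o(N^{-1/(2\gamma)})$,*
$$\liminf_{N\to\infty}\Pr\big(U_{\mathbb P^N}(\delta_N,\theta)<\mathcal F(\mathbb P,\theta)\big)\ge\tfrac12 .$$

For $\delta=0$ and fixed $K$ and $\sigma$, the radii compare as follows.

| Setting | Radius | $q=1$ | $q=2$ | $q=4$ |
|---|---|---|---|---|
| Stated in [7] | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ (fails) |
| Optimal, no margin condition | $N^{-1/(2q)}$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/8}$ |
| Optimal, $\alpha=1$ | $N^{-(q+1)/(2q)}$ | $N^{-1}$ | $N^{-3/4}$ | $N^{-5/8}$ |

**Remark 2 (The Case $q>2$).** The example with $\alpha=\infty$ has gradients bounded below, a bounded density and $\rho_0>0$. Part (c) therefore rules out the rate $N^{-1/4}$ for $q>2$, also under the normalization of Appendix A.2. The radius in [12] bounds the transport cost, so it corresponds to $\delta^q$ rather than $\delta$. After this substitution, the condition in [7] gives a radius of order $N^{-1/(2q+2)}$. Corollary 1(b) improves on that rate for every $q$.

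## 7 Discussion

Sampling error and distribution shift combine by adding $\gamma$-th powers of radii, and $\gamma$ is set by the transport order and the mass near the boundary. Only the radius of the audit changes, so the knapsack formulation of [7] still computes it.

Our minimax claims hold with $q$, the group proportions and the constants in (A1)–(A4) fixed. We do not claim that the dependence on those quantities is sharp. We also assume that distances to the boundary are computed exactly, and we do not treat $q=\infty$.

## A Theoretical Supplement

### A.1 Smooth Scores

**Proposition 3 (Gradient Conditions).** *Let $\mathcal X=\mathbb R^d$ with a norm, and let $\Theta$ be a convex subset of a ball of radius $R$. Let $h_\theta=\mathbf 1\{g_\theta\ge0\}$ with $g_\theta\in C^1$ and $|g_\theta-g_{\theta'}|\le M\|\theta-\theta'\|$. Suppose that $\|\nabla g_\theta\|_*\ge c_0>0$ wherever $|g_\theta|\le\eta_0$, for some $\eta_0>0$.*

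*Then (A2) holds with $\Lambda=M/c_0$. If $\mathbb P$ has compact support, (A1) holds for some $D$, and $\tau_\theta\le\kappa|g_\theta|$ on the support with $\kappa=\max(1/c_0,D/\eta_0)$.*

### A.2 Normalization by the Population Proportions

Our audit uses the observable proportions $\hat p_i$. Theorem 4 of [7] is written with the score $f=h_\theta(\mathbf 1_{S_0}/p_0-\mathbf 1_{S_1}/p_1)$. Our rates hold in that form too.

**Proposition 4 (Population Normalization).** *Assume (A1) and $\rho_0:=\inf_\theta\sum_i\mathbb E_{\mathbb P_i}\tau_\theta^q>0$. Let $\hat e=|\hat p_0/p_0-1|$. With probability at least $1-\sigma$, if $\hat e\le\rho_0/D^q$ and $\delta^q\ge r_N+\hat eD^{2q}/\rho_0$, then*
$$\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P^N)}\mathbb E_{\mathbb Q}f\ge\mathbb E_{\mathbb P}f\qquad\text{for all }\theta.$$

Since $\hat e$ is of order $N^{-1/2}$, the rate is unchanged. Theorem 3 carries over with a larger $C$, because $|\mathbb E_{\mathbb Q}f-\mathcal F(\mathbb Q,\theta)|\le\sum_i|\hat p_i/p_i-1|$ on $\mathcal B_\delta(\mathbb P^N)$.

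### A.3 Standard Tools

We write $\nu u=\mathbb E_\nu u$ and use the following results [4, 14, 15].

- **Symmetrization.** $\mathbb E\sup_\theta\pm(\mathbb P^N-\mathbb P)u_\theta\le2\mathfrak R_N(u)$.
- **Contraction.** Composing with $L$-Lipschitz maps, which may depend on the sample point, multiplies $\mathfrak R_N$ by at most $L$.
- **McDiarmid.** If changing one observation changes a statistic by at most $a/N$, each one-sided deviation from its mean exceeds $a\sqrt{\log(1/\sigma)/(2N)}$ with probability at most $\sigma$.
- **Dudley.** A $[0,1]$-valued family with sup-norm covering numbers $n(\eta)$ has $\mathfrak R_N\le CN^{-1/2}\int_0^1\sqrt{\log n(\eta)}\,d\eta$.
- **Bracketing** [15, Cor. 19.35]. A $[0,1]$-valued family with $L^2(\mathbb P)$ bracketing numbers $n_{[]}(\eta)$ satisfies $\mathbb E\sup|(\mathbb P^N-\mathbb P)u|\le CN^{-1/2}\int_0^1\sqrt{1+\log n_{[]}(\eta)}\,d\eta$.
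- **Nets.** A subset of a ball of radius $R$ in $\mathbb R^K$ contains an $\eta$-net of size at most $(1+2R/\eta)^K$.
- **Chernoff.** $\Pr(|\hat p_i/p_i-1|>x)\le2e^{-Np_ix^2/3}$ for $0<x\le1$.
- **Testing.** The two error probabilities of a test between two laws sum to at least $\max\big(1-\sqrt{\mathrm{KL}/2},\ \frac12e^{-\mathrm{KL}}\big)$.

## B Proof

**Proof of Proposition 1.** We suppress $\theta$. Let $\omega$ be a positive constant on each $S_i$ and zero elsewhere. Let $\ell=\omega$ on $(\mathcal X^-\times S_0)\cup(\mathcal X^+\times S_1)$ and $\ell=0$ elsewhere. Define
$$V(\rho)=\inf\{\mathbb E_{\mathbb Q}\ell:W_q^q(\nu,\mathbb Q)\le\rho\},\qquad \Phi(t)=\mathbb E_\nu\min(\tau^q,t\omega).$$
Transport at finite cost preserves the law of $(a,y)$. So the choice $\omega=1/\nu(S_i)$ on $S_i$ gives $V(\delta^q)=1-U_\nu(\delta)$ and $\Phi=\Phi_\nu$. We prove both identities for general $\omega$.

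A point can either stay where it is or move to the region where $\ell=0$. Since $\tau=0$ wherever $\ell=0$,
$$\inf_{z'}\{c^q(z,z')+t\ell(z')\}=\min(\tau^q(z),t\ell(z))=\min(\tau^q(z),t\omega(z)).$$
Integrating against couplings gives $\rho+tV(\rho)\ge\Phi(t)$ for all $\rho\ge0$.

For the reverse inequality, fix $\eta>0$ and dense sequences in $\mathcal X^+$ and $\mathcal X^-$. If $\tau^q(z)<t\ell(z)$, move $x$ to the first point $x'$ of the sequence in the opposite region with $d^q(x,x')<\tau^q(z)+\eta$. Otherwise leave $z$ in place. This Borel map has some finite cost $\rho$, and it shows that $\rho+tV(\rho)\le\Phi(t)+\eta$. This proves (3), and also the inequality "$\ge$" in (4).

The function $V$ is finite and nonincreasing. It is convex because couplings can be mixed. At $\rho>0$ it therefore has a subgradient $-\lambda\le0$.

- If $\lambda>0$, then $\rho$ minimizes $\rho'+V(\rho')/\lambda$ over $\rho'\ge0$. By (3), equality holds in (4) at $t=1/\lambda$.
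- If $\lambda=0$, then $V\ge V(\rho)$ everywhere, so $\Phi(t)\ge tV(\rho)$ by (3). Letting $t\to\infty$ gives (4). ∎

**Proof of Theorem 1.** Fix $\theta$ and two laws $\nu,\nu'$ that charge both groups. Write $\delta'=(\delta^q+r)^{1/q}$.

Suppose that $U_\nu(\delta)\le U_{\nu'}(\delta')$ for all $\delta\ge0$. By (3),
$$\Phi_{\nu'}(t)\le\delta'^q+t(1-U_{\nu'}(\delta'))\le r+\delta^q+t(1-U_\nu(\delta)).$$
Taking the infimum over $\delta$ gives $\Phi_{\nu'}\le\Phi_\nu+r$.

Conversely, suppose that $\Phi_{\nu'}\le\Phi_\nu+r$. By (4) and then (3),
$$1-U_{\nu'}(\delta')=\sup_t\frac{\Phi_{\nu'}(t)-r-\delta^q}t\le\sup_t\frac{\Phi_\nu(t)-\delta^q}t\le1-U_\nu(\delta).$$
Apply this equivalence to $(\nu,\nu')=(\mathbb P,\mathbb P^N)$ and to $(\mathbb P^N,\mathbb P)$. ∎

**Proof of Theorem 2.** Put $b=D^q$ and $u_\theta=\tau_\theta^q$. We use only that $u_\theta$ takes values in $[0,b]$ and vanishes outside $S_0\cup S_1$.

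*(a)* Let $s$ range over the functions $s^{(0)}\mathbf 1_{S_0}+s^{(1)}\mathbf 1_{S_1}$ with $s^{(0)},s^{(1)}\in[0,b]$, and put $\psi_{\theta,s}=\min(u_\theta,s)$. Then $\Phi_{\mathbb P}(t,\theta)=\mathbb P\psi_{\theta,s}$ and $\Phi_{\mathbb P^N}(t,\theta)=\mathbb P^N\psi_{\theta,\hat s}$, where
$$s^{(i)}=\min(b,t/p_i),\qquad \hat s^{(i)}=\min(b,t/\hat p_i).$$
The ratio of the smaller of these two numbers to the larger is at least $\min(p_i,\hat p_i)/\max(p_i,\hat p_i)$. Hence $p_i|\hat s^{(i)}-s^{(i)}|\le b|\hat p_i-p_i|$. It follows that $\Delta_N\le\max(G^+,G^-)$, where
$$G^\pm=\sup_{\theta,s}\pm(\mathbb P^N-\mathbb P)\psi_{\theta,s}+b\sum_i|\hat p_i-p_i| .$$

Since $\psi_{\theta,s}=\frac12(u_\theta+s-|u_\theta-s|)$, contraction gives $\mathfrak R_N(\psi)\le\mathfrak R_N(u)+\mathfrak R_N(s)$. Moreover,
$$\mathfrak R_N(s)=\frac bN\sum_i\mathbb E\Big(\sum_j\xi_j\mathbf 1_{S_i}(z_j)\Big)_+\le\frac b{2N}\sum_i\sqrt{Np_i}\le\frac b{\sqrt{2N}},$$
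and $\mathbb E\sum_i|\hat p_i-p_i|\le1/\sqrt N$. By symmetrization,
$$\mathbb EG^\pm\le2\mathfrak R_N(u)+(1+\sqrt2)\,b/\sqrt N.$$
Changing one observation changes $G^\pm$ by at most $3b/N$. By McDiarmid's inequality, with probability at least $1-\sigma$,
$$\max(G^+,G^-)\le2\mathfrak R_N(u)+\frac{(1+\sqrt2)b}{\sqrt N}+3b\sqrt{\frac{\log(2/\sigma)}{2N}}\le r_N. \tag{6}$$
The last step uses $\log(2/\sigma)\ge\log2$. The two inequalities for $U$ follow from Theorem 1.

*(b)* For $t\ge b$ we have $\Phi_\nu(t,\theta)=\nu u_\theta$ for both $\nu=\mathbb P$ and $\nu=\mathbb P^N$. Thus
$$\Delta_N\ge H:=\tfrac12\Big[\sup_\theta(\mathbb P^N-\mathbb P)u_\theta+\sup_\theta(\mathbb P-\mathbb P^N)u_\theta\Big].$$
Let $(z_j')$ be an independent copy of the sample. Centering $u_\theta$ and applying Jensen's inequality gives
$$\mathfrak R_N(u)\le\mathbb E\sup_\theta\frac1N\sum_j\xi_j\big(u_\theta(z_j)-u_\theta(z_j')\big)+\frac b{2\sqrt N}\le2\,\mathbb EH+\frac b{2\sqrt N}.$$
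The second step drops the signs, which is allowed by symmetry. Changing one observation changes $H$ by at most $b/N$, so McDiarmid's inequality gives (b). ∎

**Proof of Corollary 1.** Part (a) is immediate.

For (b), the map $\theta\mapsto\tau^q_\theta/D^q$ is $(q\Lambda/D)$-Lipschitz in the sup norm on the support of $\mathbb P$. Hence $n(\eta)\le(1+2q\Lambda R/(D\eta))^K$, and Dudley's bound gives the claim.

For (c), let $g=\langle w,x\rangle+w_0$. Then $\tau=(-g)_+$ on $S_0$ and $\tau=g_+$ on $S_1$, and $|g|\le D$. Contraction gives $\mathfrak R_N(\tau^q)\le qD^{q-1}\mathfrak R_N(g)$. Finally,
$$\mathfrak R_N(g)\le\mathbb E\Big\|\frac1N\sum_j\xi_jx_j\Big\|+\frac D2\,\mathbb E\Big|\frac1N\sum_j\xi_j\Big|\le\frac D{\sqrt N}.\qquad∎$$

**Proof of Proposition 2.** Let $\tilde\tau_\theta$ equal $\min(D,\kappa(-g_\theta)_+)$ on $S_0$, $\min(D,\kappa(g_\theta)_+)$ on $S_1$, and zero elsewhere. Define $\tilde\Phi$ by (2) with $\tilde\tau$ in place of $\tau$.

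Since $\tau_\theta\le\tilde\tau_\theta$ on the support, $\Phi_{\mathbb P^N}\le\tilde\Phi_{\mathbb P^N}$. Since $\tilde\tau_\theta$ vanishes on $\mathcal X_\theta^+\times S_0$ and on $\mathcal X_\theta^-\times S_1$, we have $\tilde\Phi_{\mathbb P}(t,\theta)\le t(1-\mathcal F(\mathbb P,\theta))$. Contraction gives $\mathfrak R_N(\tilde\tau^q)\le q\kappa D^{q-1}\mathfrak R_N(g)$.

Apply (6) with $u=\tilde\tau^q$. With probability at least $1-\sigma$,
$$\Phi_{\mathbb P^N}(t,\theta)\le t(1-\mathcal F(\mathbb P,\theta))+\delta'^q\qquad\text{for all }t,\theta.$$
By (4), $U_{\mathbb P^N}(\delta',\theta)\ge\mathcal F(\mathbb P,\theta)$. ∎

**Proof of Theorem 3.** We need two lemmas. The first controls the sampling error uniformly over all scales.

**Lemma 1 (Bracketing of Ramps).** *Under (A2) and (A3), the family $\{\min(\lambda\tau_\theta^q,1):\theta\in\Theta,\ \lambda>0\}$ has $L^2(\mathbb P_i)$ bracketing integral at most $C\sqrt{K\log(2+qB\Lambda R)}$.*

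*Proof.* Let $\bar d_\theta=d^+_\theta-d_\theta^-$ if $i=0$, and its negative if $i=1$. At each point one of $d^\pm_\theta$ vanishes. Hence $|\bar d_\theta|=d_\theta^++d_\theta^-$, and $\tau_\theta=(\bar d_\theta)_+$ on $S_i$. Put $\chi_\lambda(y)=\min(\lambda y_+^q,1)$, which is nondecreasing in both $y$ and $\lambda$.

Fix $\epsilon\in(0,1]$ and let $\eta=\epsilon/(3qB)$. Take an $\eta/(2\Lambda)$-net of $\Theta$. Each $\theta$ has a net point $\theta'$ with $|\bar d_\theta-\bar d_{\theta'}|\le\eta$, and then
$$L_\lambda:=\chi_\lambda(\bar d_{\theta'}-\eta)\le\min(\lambda\tau_\theta^q,1)\le\chi_\lambda(\bar d_{\theta'}+\eta)=:M_\lambda .$$
With $s=\lambda^{-1/q}$, the function $\chi_\lambda$ is $(q/s)$-Lipschitz and is constant on each side of $[0,s]$. So $M_\lambda-L_\lambda$ vanishes unless $|\bar d_{\theta'}|\le s+\eta$. By (A3), for every $\lambda$,
$$\mathbb P_i(M_\lambda-L_\lambda)\le B(s+\eta)\min(1,2q\eta/s)\le3qB\eta=\epsilon .$$

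The map $\lambda\mapsto\mathbb P_iM_\lambda$ is nondecreasing with values in $[0,1]$. Split $(0,\infty)$ into at most $2/\epsilon$ intervals $I$ on which it varies by at most $\epsilon$. By monotone convergence, the bracket $[\inf_{I}L_\lambda,\sup_IM_\lambda]$ has $L^1$ width at most $2\epsilon$. Its $L^2$ width is therefore at most $\sqrt{2\epsilon}$. There are at most $(2/\epsilon)(1+12qB\Lambda R/\epsilon)^K$ such brackets, and integrating gives the claim. ∎

The second lemma shows how quickly the population worst case grows with the radius.

**Lemma 2 (Growth of the Worst Case).** *Under (A4), for all $\theta$ and $0\le\delta<\delta'\le\delta_0$,*
$$U_{\mathbb P}(\delta',\theta)-U_{\mathbb P}(\delta,\theta)\ge(\delta'^\gamma-\delta^\gamma)/A .$$

*Proof.* Let $\mu=\mathbb P_0+\mathbb P_1$ and $\vartheta=p_i^{1/q}\tau_\theta$ on $S_i$. Then $\Phi_{\mathbb P}(t)=\int\min(\vartheta^q,t)\,d\mu$. Put $s=(2^q\delta'^q/m)^{1/(q+\alpha)}$, which is at most $s_0$, and $t_*=s^q=A\delta'^{\,q-\gamma}$. By (A4),
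$$I:=\int_{\vartheta\le s}\vartheta^q\,d\mu\ge(s/2)^q\,ms^\alpha=\delta'^q .$$
For $t\ge t_*$, it follows that
$$\frac{\Phi_{\mathbb P}(t)-\delta'^q}t\le\frac{I-\delta'^q}t+\mu(\vartheta>s)\le\frac{I-\delta'^q}{t_*}+\mu(\vartheta>s)=\frac{\Phi_{\mathbb P}(t_*)-\delta'^q}{t_*}.$$
At radius $\delta'$, the supremum in (4) may thus be restricted to $t\le t_*$. Using (3),
$$1-U_{\mathbb P}(\delta')=\sup_{t\le t_*}\Big[\frac{\Phi_{\mathbb P}(t)-\delta^q}t-\frac{\delta'^q-\delta^q}t\Big]\le1-U_{\mathbb P}(\delta)-\frac{\delta'^q-\delta^q}{A\delta'^{\,q-\gamma}} .$$
Finally, $\delta^q/\delta'^{\,q-\gamma}\le\delta^\gamma$. ∎

We now prove the theorem. By (4), inequality (5) follows from
$$|\Phi_{\mathbb P^N}(t,\theta)-\Phi_{\mathbb P}(t,\theta)|\le\zeta_N\,t\qquad\text{for all }t,\theta. \tag{7}$$
We have
$$\Phi_\nu(t,\theta)/t=\sum_i\nu_i\big[\min(\nu(S_i)\tau^q_\theta/t,1)\big]\in[0,2].$$
Let $x=\sqrt{3\log(8/\sigma)/(Np_{\min})}$. If $x>\frac12$, then $\zeta_N\ge2$ for large $C$, and (7) is trivial.

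Assume $x\le\frac12$. By Chernoff's bound, with probability at least $1-\sigma/2$, both groups satisfy $|\hat p_i/p_i-1|\le x$. In particular $N\hat p_i\ge Np_i/2$. For $a\ge0$ we have $|\min(a\hat p_i,1)-\min(ap_i,1)|\le|\hat p_i/p_i-1|$. Therefore
$$\frac{|\Phi_{\mathbb P^N}-\Phi_{\mathbb P}|}t\le2x+\sum_i\sup_{\theta,\lambda}\big|(\mathbb P^N_i-\mathbb P_i)\min(\lambda\tau_\theta^q,1)\big| .$$
Given the group memberships, $\mathbb P_i^N$ is the empirical law of $N\hat p_i$ independent draws from $\mathbb P_i$. Apply Lemma 1, the bracketing inequality, and McDiarmid's inequality at level $\sigma/4$ to each group. This proves (7).

Now let $\delta'^\gamma=\delta^\gamma+A\zeta_N$ with $\delta'\le\delta_0$. Lemma 2 and (5) give
$$U_{\mathbb P}(\delta)\le U_{\mathbb P}(\delta')-\zeta_N\le U_{\mathbb P^N}(\delta').$$
For $\delta<\eta<\delta'$, they also give
$$U_{\mathbb P^N}(\delta)\le U_{\mathbb P^N}(\eta)\le U_{\mathbb P}(\eta)+\zeta_N\le U_{\mathbb P}(\delta')+(\eta^\gamma-\delta^\gamma)/A .$$
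Letting $\eta\downarrow\delta$ completes the proof. ∎

**Proof of Theorem 4.** We reduce the estimation of a discrete law in total variation (TV) to auditing. The next lemma is standard [6], and we prove the form that we need.

**Lemma 3 (Estimating a Discrete Law).** *Let $K\ge2$, $\sigma<1/16$ and $e_N\le1$. Let $\hat v$ be a possibly randomized estimator of a law on $[K]$ from $N$ independent draws. There is a law $v$ under which $\Pr(\mathrm{TV}(\hat v,v)\ge e_N/200)>2\sigma$.*

*Proof.* Let $k=\lfloor K/2\rfloor\ge K/3$. For $s\in\{\pm1\}^k$ and $a\le\frac12$, let $v_s$ put mass $(1+s_ja)/(2k)$ on $2j$ and mass $(1-s_ja)/(2k)$ on $2j-1$. Each sign in which two such laws differ contributes $\frac ak\log\frac{1+a}{1-a}\le4a^2/k$ to their KL divergence.

Suppose $K\ge\log(1/\sigma)$. Take $a=\frac14\sqrt{k/N}$ and draw $s$ uniformly. Estimate $s_j$ by the sign of $\hat v(2j)-\hat v(2j-1)$. Neighboring $N$-sample laws have $\mathrm{KL}\le\frac14$, so each sign is wrong with probability at least $\frac14$. Hence at least $k/8$ signs are wrong with probability at least $\frac17>2\sigma$. Each wrong sign adds at least $a/(2k)$ to the TV error. The error is then at least $a/16\ge e_N/200$.

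Suppose $K<\log(1/\sigma)$. Take $a=\frac14\sqrt{\log(1/\sigma)/N}$ and the two constant sign vectors. These two laws are at TV distance $a$, and their $N$-sample KL divergence is at most $\frac14\log(1/\sigma)$. Under one of them, the error is at least $a/2\ge e_N/200$ with probability at least $\sigma^{1/4}/4>2\sigma$. ∎

*Step 1: the classifiers.* Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-5,5]$ and to $0$ outside $(-10,10)$. On the Euclidean plane, put $h_\theta=\mathbf 1\{g_\theta\ge0\}$ with
$$g_\theta(x_1,x_2)=x_1-\sum_{j=1}^K\theta_j\,\beta(x_2-20j),\qquad\Theta=[-2,2]^K.$$
Then $\|\nabla g_\theta\|\ge1$ and $|g_\theta-g_{\theta'}|\le\|\theta-\theta'\|_\infty$. Translating horizontally gives (A2) for the sup norm, with $\Lambda=1$ and $R=2$. Set $\theta_0=0$. For $0\le j\le K$, a point $(x_1,20j)$ with $|x_1-\theta_j|\le5$ is at distance $|x_1-\theta_j|$ from the opposite region.

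*Step 2: the laws.* Let $T$ have density $\alpha s^{\alpha-1}$ on $(0,1]$ if $\alpha<\infty$, and be uniform on $[\frac12,1]$ if $\alpha=\infty$. For a law $v$ on $[K]$, let $\mathbb P_v$ be the following mixture.

- With probability $\frac12$, the point is in $S_1$ and $X$ is uniform on $[-2,-1]\times\{0\}$.
- With probability $\frac14$, it is a *background* point in $S_0$, with $X=(-T,0)$.
- With probability $\frac14$, it is a *signal* point in $S_0$, with $X=(W,20J)$. Here $W$ is uniform on $[-1,1]$ and the index $J\sim v$ is independent of $W$.

Let $\mathcal P=\{\mathbb P_v\}$. All flip distances are at most $3$. In each component, the distance to the opposite region is at most $s$ with probability at most $s$. So (A1) and (A3) hold. For $\alpha<\infty$ and $s\le\frac12$, the background contributes at least $\frac12(1-2^{-\alpha})s^\alpha\ge s^\alpha/4$ to (A4). Also $\rho_0\ge\frac12\mathbb ET^q>0$.

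*Step 3: the population worst case.* For $E\subset[K]$, put $\theta^E_j=-2$ for $j\in E$ and $\theta^E_j=2$ otherwise. Under $\theta^E$, the flip distance is zero on $S_1$ and on signal points with $J\in E$. It is at least $1$ on the other signal points, and it equals $T$ on the background. Substituting $\lambda=p_0/t$ in (4) gives
$$1-U_{\mathbb P_v}(\delta,\theta^E)=\sup_{\lambda>0}\big\{\mathbb E[\min(\lambda\tau^q,1)\mid S_0]-2\lambda\delta^q\big\}.$$
Let $\delta_1^q=\frac14\mathbb ET^q$. For $\delta\le\delta_1$, the expression in braces is nondecreasing on $(0,1]$, because the background alone contributes slope $\frac12\mathbb ET^q$. We may thus restrict to $\lambda\ge1$, which gives
$$U_{\mathbb P_v}(\delta,\theta^E)=\tfrac12v(E)+\Gamma(\delta),\qquad\Gamma(\delta):=\inf_{\lambda\ge1}\big\{2\lambda\delta^q+\tfrac12\mathbb E(1-\lambda T^q)_+\big\}. \tag{8}$$
This also holds at $\delta=0$, where $\Gamma(0)=0$. Taking $\lambda=1$ shows that $\Gamma\le\frac12$ on $[0,\delta_1]$.

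If $\alpha<\infty$, then $\mathbb E(1-\lambda T^q)_+=\frac q{q+\alpha}\lambda^{-\alpha/q}$. The infimum is attained at $\lambda=(\delta_1/\delta)^{q^2/(q+\alpha)}$, and $\Gamma(\delta)=\frac12(\delta/\delta_1)^\gamma$. If $\alpha=\infty$, the infimum may be restricted to $\lambda\le2^q$, so $\Gamma$ is $2^{q+1}$-Lipschitz in $\delta^q$. In both cases there is $A_1=A_1(q,\alpha)$ such that
$$\Gamma(\delta')-\Gamma(\delta)\le A_1(\delta'^\gamma-\delta^\gamma)\qquad(0\le\delta\le\delta'\le\delta_1). \tag{9}$$
Choose $c_*\le1/(1000A_1)$ with $c_*^\gamma+c_*\le\delta_1^\gamma$. The radii in the theorem then satisfy $\delta'\le\delta_1$ and $\Gamma(\delta')-\Gamma(\delta)\le e_N/1000$.

*Step 4: part (a).* Put $y_E=2(\widehat U(\theta^E)-\Gamma(\delta))$, and let $\hat v$ be a law that minimizes $\max_E|y_E-\hat v(E)|$. If the two inequalities in (a) hold, then (8) gives $|y_E-v(E)|\le e_N/500$ for all $E$. Hence $\mathrm{TV}(\hat v,v)\le e_N/250$. A sample from $\mathbb P_v$ can be simulated from $N$ draws from $v$, so Lemma 3 proves (a).

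*Step 5: part (b).* Let $\lambda\ge1$ attain $\Gamma(\delta')$. Let $\hat\pi$ be the fraction of signal points in the sample, and let $\hat v$ now be the empirical law of their indices. Put $\hat Y=\mathbb P^N[\mathbf 1_{\rm background}(1-\lambda T^q)_+]$. Taking $t=\hat p_0/\lambda$ in (4) gives, for every $E$,
$$\hat p_0\,U_{\mathbb P^N}(\delta',\theta^E)\le\lambda\delta'^q+\hat Y+\hat\pi\,\hat v(E),\qquad\text{where }\ \lambda\delta'^q+\mathbb E\hat Y=\tfrac12\Gamma(\delta'). \tag{10}$$

Let $\mathcal G$ be the event that each of $\hat p_0$, $\hat\pi$ and $\hat Y$ is within $2/\sqrt N$ of its mean. By Chebyshev's inequality, $\Pr(\mathcal G)\ge13/16$. Take $C_0\ge100$, so that $N\ge100$. On $\mathcal G$ we then have $\hat p_0\in[0.3,0.7]$ and $\hat\pi>0$, and (10) gives
$$U_{\mathbb P^N}(\delta',\theta^E)\le\Gamma(\delta')+\tfrac12\hat v(E)+20/\sqrt N .$$

The event $\mathcal G$ does not depend on the indices $J$. Conditionally on $\mathcal G$, the law $\hat v$ is therefore a randomized estimator built from $N$ draws from $v$. By Lemma 3 there is $v$ for which, with probability greater than $\sigma$, the event $\mathcal G$ holds and $\mathrm{TV}(\hat v,v)\ge e_N/200$. On this event choose $E$ with $v(E)-\hat v(E)=\mathrm{TV}(\hat v,v)$. By (8),
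$$U_{\mathbb P_v}(\delta,\theta^E)-U_{\mathbb P^N}(\delta',\theta^E)\ge\frac{e_N}{400}-\frac{e_N}{1000}-\frac{20}{\sqrt N}.$$
Since $e_N\ge\sqrt{C_0/N}$, this is positive for a large enough absolute constant $C_0$.

*Step 6: part (c).* Take $K=2$, $v$ uniform and $E=\{1\}$. Apply (10) with $\delta'=\delta_N$, for large $N$. By (9), the nonnegative variable $\lambda\delta_N^q+\hat Y$ has mean at most $\frac12A_1\delta_N^\gamma=o(N^{-1/2})$. Markov's inequality gives
$$U_{\mathbb P^N}(\delta_N,\theta^E)\le\mathcal F(\mathbb P^N,\theta^E)+o_P(N^{-1/2}).$$
The variable $\sqrt N\,(\mathcal F(\mathbb P^N,\theta^E)-\mathcal F(\mathbb P_v,\theta^E))$ has a centered, nondegenerate normal limit. This proves (c).

For the score $f$ of Appendix A.2, leaving $S_1$ in place is optimal. Hence
$$\sup_{\mathbb Q\in\mathcal B_{\delta_N}(\mathbb P^N)}\mathbb E_{\mathbb Q}f=2\hat p_0\,U_{\mathbb P^N}(\delta_N,\theta^E)\le\mathbb P^Nf+o_P(N^{-1/2}),$$
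and the central limit theorem gives the same conclusion. ∎

**Proof of Proposition 3.** Suppose $-\eta_0\le g_\theta(x)<0$, and fix $c'\in(0,c_0)$. Let $y$ minimize the coercive function $(-g_\theta(y))_++c'\|y-x\|$. Its minimum is at most $|g_\theta(x)|$.

If $g_\theta(y)<0$, then $|g_\theta(y)|\le\eta_0$. A small step in the direction of steepest ascent of $g_\theta$ would then lower the function, which is impossible. So $g_\theta(y)\ge0$ and $\|y-x\|\le|g_\theta(x)|/c'$. Letting $c'\uparrow c_0$ gives $d^+_\theta(x)\le|g_\theta(x)|/c_0$.

Zeros of $g_\theta$ lie in the closure of $\mathcal X^-_\theta$, because the gradient does not vanish there. The same argument therefore gives $d^-_\theta(x)\le g_\theta(x)/c_0$ when $0\le g_\theta(x)\le\eta_0$.

If $M\|\theta-\theta'\|\le\eta_0$, these bounds place every point of $\mathcal X^\pm_\theta$ within $M\|\theta-\theta'\|/c_0$ of $\mathcal X^\pm_{\theta'}$, and conversely. Subdividing segments in $\Theta$ gives (A2).

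For any fixed $\theta'$ we have $\tau_\theta\le\tau_{\theta'}+2\Lambda R$, which gives (A1) on a compact support. Finally, on the support, $\tau_\theta\le D\le D|g_\theta|/\eta_0$ wherever $|g_\theta|>\eta_0$. ∎

**Proof of Proposition 4.** Use the proof of Proposition 1 with $\nu=\mathbb P^N$ and $\omega=1/p_i$ on $S_i$. On the ball, $\mathbb E_{\mathbb Q}f=\hat p_0/p_0-\mathbb E_{\mathbb Q}\ell$. On the event (6), $\mathbb P^N\min(\tau^q,t\omega)\le\Phi_{\mathbb P}(t)+r_N$.

Put $a=1-\mathcal F(\mathbb P,\theta)$. Then $a\ge\rho_0/D^q\ge\hat e$. Bounding a minimum by a convex combination gives
$$\Phi_{\mathbb P}(t)\le\min(D^q,ta)\le\frac{\hat e}aD^q+t(a-\hat e)\le\frac{\hat eD^{2q}}{\rho_0}+t(a-\hat e).$$
The dual formula now yields $\inf_{\mathbb Q}\mathbb E_{\mathbb Q}\ell\le a-\hat e$. Therefore
$$\sup_{\mathbb Q}\mathbb E_{\mathbb Q}f\ge\hat p_0/p_0-a+\hat e\ge1-a=\mathbb E_{\mathbb P}f.\qquad∎$$
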